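\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Regret--Violation Tradeoff in Decentralized Multi-Task Online Convex Optimization Under Random Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization over a network whose agents are coupled by pairwise constraints and whose links drop packets with probability at most $p$. For this problem, Yan and Cao obtained $\Oh(\sqrt T)$ regret and $\Oh(T^{3/4})$ constraint violations. Under the same assumptions, and without Slater's condition, we obtain $\Oh(\sqrt T)$ regret and $\Oh(1)$ violations. We also determine the price of any further reduction. Let $\tau=1/\ln(1/p)$ and $T\ge\tau$. If the expected violations must not exceed a budget $V$ below a small multiple of $\tau$, the minimax regret has order $\min\{T,\sqrt{T(1+\tau\ln(\tau/V))}\}$, with constants depending only on the graph. Hence, on lossy links, $\Oh(\sqrt T)$ regret rules out vanishing violations, and zero violation forces linear regret. The optimal algorithm uses the fact that the constraints are known to all agents. We also give a local saddle-point version, in which agents evaluate only their own constraints and transmit only primal iterates. It achieves $\Oh(\sqrt T)$ regret and $\Oh(\log T)$ violations. Finally, we extend the $\Oh(1)$ bound to two-point bandit feedback.
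\end{abstract}

\section{Introduction}

In decentralized multi-task online convex optimization (OCO), every agent faces its own stream of convex costs, and the decisions of adjacent agents must satisfy a pairwise constraint in the long run. The model covers proximity requirements and shared budgets, and it contains consensus as a special case \cite{koppel}. An algorithm is judged by its regret and by the accumulated value of each constraint, called the violation.

An agent can respect a pairwise constraint only if it knows what its neighbor is doing, and lost packets remove this knowledge. Yan and Cao \cite{yancao} studied directional random link failures with heterogeneous probabilities and no acknowledgments. Their saddle-point method, which reuses the last received decisions, has $\Oh(\sqrt T)$ regret and $\Oh(T^{3/4})$ violations. The same rates are known for perfect \cite{koppel} and compressed \cite{singh} communication, and they go back to the single-learner method of \cite{mahdavi}.

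Smaller violations are known when no packets are lost. For a single learner and fixed constraints, Yu and Neely \cite{yuneely} obtained $\Oh(1)$ violations under Slater's condition. Without that condition, Yi et al.\ \cite{yi} and Guo et al.\ \cite{guo} obtained $\Oh(T^{1/4})$ and $\Oh(1)$, even for the sum of the positive parts, by solving a subproblem with all the constraints in each slot. For time-varying constraints, first-order methods give $\Oh(\sqrt T\log T)$ \cite{sinha,yulee}. Over reliable networks, $\Oh(\sqrt T)$ bounds are reported in \cite{paternain,pan}. The latter work exchanges estimates of the whole joint decision and restricts the multipliers to a bounded set. For the model of \cite{yancao}, we know of no improvement on $\Oh(T^{3/4})$ at $\Oh(\sqrt T)$ regret, and of no lower bound that reflects the link failures.

This paper gives matching upper and lower bounds for that model. We reduce the violations to $\Oh(1)$ while keeping $\Oh(\sqrt T)$ regret (Theorem~\ref{t1}). A design parameter lowers them further to any $V>0$, at the cost of a factor of order $\sqrt{\ln(1/V)}$ in the regret. We prove that this cost is necessary, including its dependence on the failure probability (Theorem~\ref{t2} and Corollary~\ref{cor}). The optimal algorithm relies on the assumption of \cite{yancao} that all agents know the constraints in advance. A second version needs only local values and gradients, and has $\Oh(\log T)$ violations (Theorem~\ref{t3}). Theorem~\ref{t4} treats two-point bandit feedback.

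Our algorithms separate planning from playing. The agents compute a sequence of joint decisions, the plan, which each of them learns with a random lag. Even a feasible plan does not solve the problem. It moves by about $T^{-1/2}$ per step, so unequal lags perturb a constraint by the same order, and these perturbations may total $\sqrt T$. Without Slater's condition there is no margin to absorb them. Our main tool is a correction by which each agent cancels the first-order effect of its own lag. What remains is governed by the \emph{squared} movement of the plan.

Several ingredients are borrowed. The transmission protocol is a lossy-link version of Awerbuch's synchronizer \cite{awerbuch}, and the correction is in the spirit of Blackwell's approachability \cite{blackwell}. The local planner uses predicted multipliers as in \cite{yuneely}. As in \cite{sinha}, it plays an exponentially growing constraint weight against the trivial lower bound on the regret. Our lower bound combines the blocked costs used for delayed feedback \cite{weinberger} with the indistinguishability chain of the coordinated attack problem \cite{gray,varghese}. One-shot approximate agreement under random message loss is studied in \cite{fraigniaud}.

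\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $[s]^+=\max\{s,0\}$. Norms are Euclidean, and $\Pi_{\mathcal A}$ is the projection onto $\mathcal A$. For a joint vector $x=(x_1,\dots,x_n)$ and an edge $e=\{i,j\}$, we put $x_e=(x_i,x_j)$. The gradient in $x_i$ is $\nabla_i$, and $\sum_{e\ni i}$ runs over the edges at $i$.

\section{Full Information Scenario}

This section describes the model and the algorithm, states the upper and lower bounds, and proves them from lemmas whose proofs are in the Appendix.

\subsection{Problem Formulation}

Let $\mathcal G=([n],\mathcal E)$ be a connected undirected graph with $n\ge2$ and maximum degree $\nu$. (Components of a disconnected graph can be handled separately.) In slot $t\in[T]$, agent $i$ selects $x_i^{(t)}\in\X\subset\mathbb R^d$ and sends one packet to each neighbor. At the end of the slot it receives the packets that were not lost and observes its cost $f_i^{(t)}$. The cost sequence is arbitrary but fixed in advance.

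Each edge $e=\{i,j\}$ carries a fixed constraint $g_e(x)=g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$. As in \cite[Sec.~II-A]{yancao}, the constraints are known to all agents from the start, and
\[
\F=\{x\in\X^n: g_e(x)\le0\ \text{for all } e\in\mathcal E\}
\]
is nonempty. With $x^*$ a minimizer of the total cost over $\F$, the metrics are
\[
\Reg(T)=\sum_{t=1}^T\sum_{i=1}^n\big(f_i^{(t)}(x_i^{(t)})-f_i^{(t)}(x_i^*)\big),\qquad
\Vio_e(T)=\sum_{t=1}^Tg_e(x^{(t)}).
\]

A packet from $j$ to $i$ is lost with probability $p_{ij}\le p$, where $p\in(0,1)$, and the sender is not informed. The failure patterns of different slots are independent. The agents know $p$, $\nu$ and $T$, but not the $p_{ij}$. We set
\[
\tau=\frac1{\ln(1/p)}\le\frac1{1-p}.
\]
In our algorithms a packet holds one vector of $\mathbb R^d$ and a sequence number.

\subsection{Algorithm Development}

The numerical constants in this subsection refer to the normalized units of Section~\ref{sec:main}. Time is divided into $K=\lceil T/h\rceil$ \emph{frames} of $h$ slots, and agent $i$ plays one point $x_i^k$ throughout frame $k$. Let $\bar f_i^k$ be the sum of its costs in that frame, divided by $h$.

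\emph{1) Planning.} A plan is a sequence $y^k\in\X^n$ whose first two terms $y^1=y^2$ are common knowledge. Let $c_i^k$ be a subgradient of $\bar f_i^k$ at $y_i^k$, and put $\Delta^k=y^{k+1}-y^k$. \emph{Stage} $k\ge2$ computes $y^{k+1}$ from $y^k$ and $c^{k-1}$ in $J$ synchronous \emph{rounds}, each with one message per directed link. In the analysis, the recursion is continued up to stage $K+1$. We use two planners.

The \emph{projection planner} is delayed online gradient descent \cite{zinkevich}:
\begin{equation}\label{eq:P}
y^1=y^2=\Pi_\F(0),\qquad y^{k+1}=\Pi_\F\big(y^k-c^{k-1}/\sqrt K\big).
\end{equation}
It has $J=2(n-1)$. Fix a closed walk that traverses each edge of a spanning tree once in each direction. Agent $i$ places $c_i^{k-1}$ at one of its positions on the walk, and every vector advances one position per round. Idle links carry an empty message. After $J$ rounds every agent knows $c^{k-1}$ and evaluates \eqref{eq:P}.

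The \emph{saddle-point planner} has $J=1$ and $y_i^1=y_i^2=\Pi_\X(0)$. Both endpoints of edge $e$ store a queue $Q_e$, a movement counter $P_e$ and a weight $\sigma_e$. The initial values are $0$, $0$ and $\sigma_0=\frac1{20}\sqrt{K/\nu}$. In stage $k$, agent $i$ computes
\begin{equation}\label{eq:S}
\lambda_e=\sigma_e[Q_e+g_e(y^k)]^+,\qquad
y_i^{k+1}=\Pi_\X\Big(y_i^k-\frac{c_i^{k-1}+\sum_{e\ni i}\lambda_e\nabla_ig_e(y^k)}{200\sum_{e\ni i}\sigma_e}\Big),
\end{equation}
and sends $y_i^{k+1}$ to its neighbors. Once it has their messages, it forms $\hat Q_e=[Q_e+g_e(y^{k+1})]^+$ and $\hat P_e=P_e+\|\Delta_e^k\|^2$, and updates
\begin{equation}\label{eq:reset}
(Q_e,P_e,\sigma_e)\leftarrow
\begin{cases}
(\hat Q_e,\hat P_e,\sigma_e)&\text{if }\max\{\hat Q_e,\hat P_e\}\le60,\\
(0,0,2\sigma_e)&\text{otherwise.}
\end{cases}
\end{equation}
The two endpoints use the same data, so their copies agree although no multiplier is sent.

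\emph{2) Transmission.} Choose an integer $b$ and set the frame length by
\begin{equation}\label{eq:h}
b\ge4\tau\ln(8\nu),\qquad h=4Jb.
\end{equation}
A frame consists of $2J$ \emph{phases} of $2b$ slots. Rounds are numbered consecutively across stages. Those of stage $k$ are \emph{released} at the start of frame $k$, so that rounds $1,\dots,J(k-1)$ are available during that frame.

Suppose an agent has completed $r$ rounds when a phase starts. In the first $b$ slots it repeats its messages of round $r$, if $r\ge1$. In the last $b$ slots it repeats those of round $r+1$, if that round is released. At the end of the phase it completes round $r+1$ if it holds every neighbor's message for that round. Failures therefore affect when the plan is learned, but not its values.

\emph{3) Playing.} At the start of frame $k$, let $a\le k$ be the largest index such that agent $i$ has completed all stages before stage $a$. It then knows $y_e^s$ for all $s\le a$ and $e\ni i$. Its \emph{lag} is $\ell_i^k=k-a$. Let $\epsilon_i^s=x_i^s-y_i^s$. The \emph{debt} $D_i^k$ is the vector with coordinates
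\begin{equation}\label{eq:debt}
D_{i,0}^k=\sum_{s<k}\|\epsilon_i^s\|^2,\qquad
D_{i,e}^k=\sum_{s<k}\ip{\nabla_ig_e(y^s)}{\epsilon_i^s}\quad(e\ni i).
\end{equation}
The agent can compute $D_i^a$, and it plays
\begin{equation}\label{eq:play}
x_i^k=\Pi_\X\Big(y_i^a-\frac1{w_i^k}\sum_{e\ni i}D_{i,e}^a\nabla_ig_e(y^a)\Big),\qquad
w_i^k=5\nu\big(3+(\ell_i^k)^3\big)+3\|D_i^a\|.
\end{equation}
The cubic term weakens the correction during a long outage, when the recorded debt is out of date. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{Debt-Corrected Plan Tracking at Agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Fix a planner and $b,h$ as in \eqref{eq:h}, common to all agents.
\FOR{$k=1$ to $K$}
\STATE Find the index $a$ and compute $D_i^a$ by \eqref{eq:debt}.
\STATE Compute $x_i^k$ by \eqref{eq:play} and play it throughout frame $k$.
\STATE Release stage $k$ if $k\ge2$, and run the $2J$ phases of the frame.
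\STATE Store $\bar f_i^k$ until $c_i^k$ has been evaluated.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}\label{sec:main}

We work under the assumptions of \cite{yancao}.
\begin{assump}\label{a1}
The set $\X$ is closed and convex, and $\|x\|\le R$ on $\X$.
\end{assump}
\begin{assump}\label{a2}
Every $f_i^{(t)}$ is convex and $G$-Lipschitz on $\X$. Subgradients are chosen with norm at most $G$.
\end{assump}
\begin{assump}\label{a3}
Every $g_{ij}$ is jointly convex and differentiable, and $\nabla_ig_{ij}$ is $L$-Lipschitz in each of its two arguments on $\X^2$.
\end{assump}
By compactness, $\|\nabla_ig_e\|\le\widetilde G$ for some $\widetilde G>0$. Put $\Gamma=\max\{R\widetilde G,R^2L\}$. Dividing decisions by $R$, costs by $GR$ and constraints by $\Gamma$ gives a \emph{normalized} instance, for which we may take $R=G=L=\widetilde G=1$. Algorithm~\ref{alg} is run on this instance.

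\begin{thm}\label{t1}
Under Assumptions~\ref{a1}--\ref{a3}, for every $b$ satisfying \eqref{eq:h} and every $T$, Algorithm~\ref{alg} with the projection planner and $h=8(n-1)b$ satisfies
\[
\E[\Reg(T)]\le5GRn\sqrt{hT},\qquad \E[\Vio_e(T)]\le8\Gamma h\,p^{h/32}\quad\text{for all }e\in\mathcal E.
\]
In particular, $b=\lceil4\tau\ln(8\nu)\rceil$ gives $\Oh(\sqrt T)$ regret and $\Oh(1)$ violations.
\end{thm}

The converse covers all algorithms, even those with shared randomness and packets of unlimited size.

\begin{thm}\label{t2}
Let all transmissions on $\mathcal G$ fail independently with probability $p$. Let $T\ge\tau$ and $0<V\le\tau/(200\nu)^2$. There are normalized constraints on $\X=[-1,1]$ with the following property. If an algorithm ensures $\E[\Vio_e(T)]\le V$ for all edges and all normalized cost sequences, then for some normalized linear costs,
\[
\E[\Reg(T)]\ge\frac{n}{41\nu^{3/2}}\min\Big\{T,\sqrt{T\big(1+\tau\ln(\tau/V)\big)}\Big\}.
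\]
\end{thm}

For given $\X$ and constraints, consider the infimum of the worst-case expected regret over algorithms that meet the budget $V$ in this sense. Let $\Reg^*(T,p,V)$ be its supremum over all dimensions and all normalized sets and constraints on $\mathcal G$.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{t2}, with constants depending only on $\mathcal G$,
\[
\Reg^*(T,p,V)=\Theta\Big(\min\Big\{T,\sqrt{T\big(1+\tau\ln(\tau/V)\big)}\Big\}\Big).
\]
\end{cor}

The next result needs no knowledge of other agents' constraints and no projection onto $\F$.

\begin{thm}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, for every $T$, Algorithm~\ref{alg} with the saddle-point planner and $h=4\lceil4\tau\ln(8\nu)\rceil$ satisfies
\[
\E[\Reg(T)]\le67GRn\sqrt{\nu hT},\qquad
\E[\Vio_e(T)]\le200\Gamma h\log_2\big(10n\nu\sqrt T\big)\quad\text{for all }e\in\mathcal E.
\]
\end{thm}

\begin{rem}
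Theorems~\ref{t1} and~\ref{t3} replace the $\Oh(T^{3/4})$ violations of \cite[Theorem~1]{yancao} by $\Oh(1)$ and $\Oh(\log T)$, with no dependence on $d$. They also improve the dependence of the regret on $p$. When all $p_{ij}=p\to1$, the regret bound of \cite{yancao} grows like $(1-p)^{-1}\sqrt T$ even after its stepsize is tuned. Ours grow like $(1-p)^{-1/2}\sqrt T$.
\end{rem}

\begin{rem}
At the rate $T^{3/4}$, link failures affect only the constants \cite{yancao}. At the optimal rate they matter. With reliable links all lags vanish, and the projection planner has $\Oh(\sqrt T)$ regret and is feasible in every slot. For any fixed $p>0$, Theorem~\ref{t2} shows that $\Oh(\sqrt T)$ regret excludes $o(1)$ violations. A budget $V=T^{-\gamma}$ with $\gamma>0$ costs $\Theta(\sqrt{T\log T})$ regret, and letting $V\to0$ shows that zero violation costs $\Theta(T)$.
\end{rem}

\subsection{Performance Analysis}

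We use normalized units throughout. Assumption~\ref{a3} and the Taylor formula give, for $x,y\in\X^n$,
\begin{gather}
g_e(x)\le g_e(y)+\ip{\nabla g_e(y)}{x-y}+\|x_e-y_e\|^2,\label{eq:smooth}\\
\max\big\{|g_e(x)-g_e(y)|,\ \|\nabla_ig_e(x)-\nabla_ig_e(y)\|\big\}\le\sqrt2\,\|x_e-y_e\|.\label{eq:lip}
\end{gather}
Since $\|x_e-y_e\|^2\le8$ and $\F\neq\emptyset$, we also have $g_e\le4$. We use the optimality condition of a projection in the following standard form.

\begin{fact}\label{f1}
If $\mathcal A$ is closed and convex, $w>0$ and $y'=\Pi_{\mathcal A}(y-q/w)$, then for all $u\in\mathcal A$,
\[
2\ip{q}{y'-u}\le w\big(\|u-y\|^2-\|u-y'\|^2-\|y'-y\|^2\big).
\]
\end{fact}

Put $\rho=p^{h/8}=(p^{b/2})^J$. By \eqref{eq:h}, $\rho\le(64\nu^2)^{-J}$. The first lemma shows that waiting for neighbors creates no growing backlog.

\begin{lem}\label{l1}
For all $i$, $k$ and integers $\ell\ge1$, we have $\Prob(\ell_i^k\ge\ell)\le2\rho^\ell$.
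\end{lem}

See Appendix~A for the proof. The next lemma is the central estimate. Define
\[
U_i=\max_{k\le K+1}\|D_i^k\|,\qquad
S_i=\sum_{k=1}^K(\ell_i^k)^3\sum_{e\ni i}\big\|y_e^k-y_e^{k-\ell_i^k}\big\|^2.
\]

\begin{lem}\label{l2}
For every plan and every sequence of lags, rule \eqref{eq:play} ensures $U_i\le5S_i+5\sqrt{\nu S_i}$.
\end{lem}

It is proved in Appendix~B. Together, the two lemmas give the following bound, proved in Appendix~C.

\begin{lem}\label{l3}
Suppose that $\sum_{e\ni i}\|\Delta_e^s\|^2\le v_s$ always holds for $s\in[K]$, where the $v_s$ are deterministic and $\sum_sv_s\le v$. Then $\E[U_i]\le20\rho v+10\sqrt{\nu\rho v}$.
\end{lem}

The debts control both metrics. For $e=\{i,j\}$, summing \eqref{eq:smooth} gives
\[
\sum_{s\le k}g_e(x^s)\le\sum_{s\le k}g_e(y^s)+D_{i,e}^{k+1}+D_{i,0}^{k+1}+D_{j,e}^{k+1}+D_{j,0}^{k+1}.
\]
The number $\Vio_e(T)/h$ is a convex combination of the left sides for $k=K-1$ and $k=K$. Hence
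\begin{equation}\label{eq:vio}
\Vio_e(T)\le h\Big(\max_{0\le k\le K}\sum_{s\le k}g_e(y^s)+2U_i+2U_j\Big).
\end{equation}
Each $\bar f_i^k$ is convex and $1$-Lipschitz, and $\sum_k\|\epsilon_i^k\|\le\sqrt{KU_i}$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:reg}
\Reg(T)\le h\Big(\sum_{k=1}^K\ip{c^k}{y^k-x^*}+\sum_{i}\sqrt{KU_i}\Big).
\end{equation}
Since $y^{k+1}-y^{k-1}=\Delta^{k-1}+\Delta^k$ and $\Delta^1=0$, we further have
\begin{equation}\label{eq:shift}
\sum_{k=1}^K\ip{c^k}{y^k-x^*}\le\sum_{k=2}^{K+1}\Big(\ip{c^{k-1}}{y^{k+1}-x^*}+2\sum_i\|\Delta_i^k\|\Big).
\end{equation}
If $h>T$, our regret upper bounds follow from $\Reg(T)\le2nT$. In proving them we may therefore assume $h\le T$, so that $h\sqrt K\le\sqrt{2hT}$.

\textbf{Proof of Theorem~\ref{t1}:} By \eqref{eq:P}, $\|\Delta^k\|^2\le n/K$, so Lemma~\ref{l3} applies with $v=\nu n$. Using $\nu\le n-1$ and $\rho^{1/4}\le8^{-(n-1)}$, we get
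\begin{equation}\label{eq:U}
\E[U_i]\le\Big(\frac{20n(n-1)}{512^{n-1}}+\frac{10(n-1)\sqrt n}{8^{n-1}}\Big)\rho^{1/4}\le2\rho^{1/4}\le\frac14,
\end{equation}
where the bracket is largest at $n=2$. The plan is feasible, so \eqref{eq:vio} gives $\E[\Vio_e(T)]\le8h\rho^{1/4}=8hp^{h/32}$.

By Fact~\ref{f1} and telescoping, the inner products on the right of \eqref{eq:shift} sum to at most $\frac12\sqrt K\|x^*-\Pi_\F(0)\|^2\le\frac12\sqrt K\|x^*\|^2\le\frac12n\sqrt K$. Also $\sum_i\|\Delta_i^k\|\le n/\sqrt K$. With \eqref{eq:U}, this yields
\begin{equation}\label{eq:lin}
\E\Big[\sum_{k=1}^K\ip{c^k}{y^k-x^*}+\sum_i\sqrt{KU_i}\Big]\le\Big(\frac12+2+\frac12\Big)n\sqrt K=3n\sqrt K.
\end{equation}
The regret bound follows from \eqref{eq:reg} and $3\sqrt2<5$. \hfill$\square$

For the converse, we bound how well an agent can exploit recent private information while staying close to its neighbor.

\begin{lem}\label{l4}
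Let $\X=[-1,1]$, and let all transmissions fail independently with probability $p$. Suppose that agent $i$ has cost $\xi x_i$ throughout a block of at most $B$ consecutive slots. Here $\xi$ is a uniform sign, independent of the other costs, the links and the algorithm's randomness. Then for every algorithm, every neighbor $j$ of $i$ and every slot $t$ of the block,
\[
\big|\E[\xi x_i^{(t)}]\big|\le p^{-2\nu B}\,\E\big|x_i^{(t)}-x_j^{(t)}\big|.
\]
\end{lem}

The proof is in Appendix~D.

\textbf{Proof of Theorem~\ref{t2}:} Take a maximal matching $\mathcal M$. Every vertex is matched or adjacent to a matched vertex, so $|\mathcal M|\ge n/(2\nu)$. Put $g_e=(x_i-x_j)^2/4$ on $\mathcal M$ and $g_e=0$ on all other edges. Split $[T]$ into blocks of length $B\le T$, the last possibly shorter. One endpoint $i$ of each matched edge receives the cost $\xi^{(t)}x_i$, with an independent uniform sign for each edge and block. All other costs are zero. Expectations below include the signs.

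The regret is a sum over the matched edges, so fix one such edge $\{i,j\}$. Its benchmark cost is $-|Z|$, where $Z=\sum_t\xi^{(t)}$. We have $\E Z^2\ge B^2\lfloor T/B\rfloor\ge BT/2$ and $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives
\[
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{BT/6}.
\]
The budget implies $\sum_t\E|x_i^{(t)}-x_j^{(t)}|\le2\sqrt{TV}$. By Lemma~\ref{l4}, the expected regret of the edge is at least
\begin{equation}\label{eq:lb}
\sqrt{BT/6}-2p^{-2\nu B}\sqrt{TV}.
\end{equation}

Let $\Lambda=\ln(\tau/V)$, so that $\exp(\Lambda/2)\ge200\nu$ and $\Lambda\ge10$. If $\tau\Lambda\ge8\nu$, take $B=\min\{T,\lfloor\tau\Lambda/(8\nu)\rfloor\}$. Then $B\ge\min\{T,\tau\Lambda/(16\nu)\}\ge\tau/(2\nu)$ and $p^{-2\nu B}\le\exp(\Lambda/4)$. The square of the subtracted term in \eqref{eq:lb} is at most
\[
4\tau T\exp(-\Lambda/2)\le\frac{\tau T}{50\nu}\le\frac{BT}{24},
\]
so \eqref{eq:lb} is at least $\sqrt{BT/24}$. If $\tau\Lambda<8\nu$, take $B=1$. Each sign is then independent of the decision it multiplies, and the expected regret of the edge is $\E|Z|\ge\sqrt{BT/24}$.

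In both cases $B\ge\min\{T,(1+\tau\Lambda)/(17\nu)\}$. Summing over $\mathcal M$ and using $2\sqrt{24\cdot17}<41$ proves the bound on average over the signs, and hence for some choice of them. \hfill$\square$

\textbf{Proof of Corollary~\ref{cor}:} Only the upper bound remains. In Theorem~\ref{t1}, take the least admissible $b$ for which $h\ge128\tau\Lambda$. Then
\[
h\le128\tau\Lambda+8(n-1)\lceil4\tau\ln(8\nu)\rceil=\Oh(1+\tau\Lambda).
\]
Since $s\exp(-s/64)\le24$ for $s\ge0$, we have
\[
8hp^{h/32}\le192\tau\exp\big(-h/(64\tau)\big)\le192\tau\exp(-2\Lambda)\le V.
\]
The expected regret is at most $\min\{2nT,5n\sqrt{hT}\}$. \hfill$\square$

We turn to the saddle-point planner. Let $N_e$ be the number of times $\sigma_e$ is doubled in stages $2,\dots,K+1$. The following lemma, proved in Appendix~E, shows that every doubling is paid for by negative regret.

\begin{lem}\label{l5}
The saddle-point plan satisfies:
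\begin{enumerate}
\item[(a)] $\sum_{s\le k}g_e(y^s)\le72(N_e+1)$ for all $k\le K$, and $\sum_{s\le K}\|\Delta_e^s\|^2\le68(N_e+1)$;
\item[(b)] $\sum_{k=1}^K\ip{c^k}{y^k-x^*}\le45n\sqrt{\nu K}-10\sqrt{K/\nu}\,\sum_e2^{N_e}$.
\end{enumerate}
\end{lem}

\textbf{Proof of Theorem~\ref{t3}:} The left side of (b) is at least $-2nK$. Hence $2^{N_e}\le5n\nu\sqrt K$, and $N_e+1\le H:=\log_2(10n\nu\sqrt T)$. Put $m_i=\max_{e\ni i}(N_e+1)$. The plan does not depend on the link failures, so by (a), Lemma~\ref{l3} applies with $v=68\nu m_i$. Since $\rho\le1/(64\nu^2)$,
\[
\E[U_i]\le21.25\,m_i+10.4\sqrt{m_i}\le32m_i.
\]
Now \eqref{eq:vio} gives $\E[\Vio_e(T)]\le(72+128)hH$.

For the regret, note that $\sum_im_i\le2\sum_e2^{N_e}$ and $\sqrt{32m_i}\le5m_i/\sqrt\nu+2\sqrt\nu$. Therefore
\[
\sum_i\E\sqrt{KU_i}\le10\sqrt{K/\nu}\sum_e2^{N_e}+2n\sqrt{\nu K}.
\]
Adding (b) cancels the sum over the edges. By \eqref{eq:reg}, $\E[\Reg(T)]\le47nh\sqrt{\nu K}\le67n\sqrt{\nu hT}$. \hfill$\square$

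\section{Bandit Feedback Scenario}

We now show that the violations stay bounded when each agent sees only two values of its cost per slot.

\subsection{Problem Formulation and Preliminaries}

As in \cite[Sec.~III]{yancao}, agent $i$ observes $f_i^{(t)}$ only at the points $x_i^{(t)}\pm\zeta u_i^{(t)}$, where the $u_i^{(t)}$ are independent and uniform on the unit sphere. Regret and violations are measured at $x_i^{(t)}$. We keep normalized units and add the interior condition of \cite{yancao}, which concerns $\X$ and not $\F$.

\begin{assump}\label{a4}
The set $\X$ contains a ball with center $z_0$ and radius $r_0>0$.
\end{assump}

\begin{fact}[\cite{flaxman,agarwal}]\label{f2}
Let $f$ be convex and $1$-Lipschitz, and let $\tilde f(x)$ be its average over the ball of radius $\zeta$ around $x$. Then $\tilde f$ is convex and $f\le\tilde f\le f+\zeta$. For $u$ uniform on the unit sphere, the vector $\frac d{2\zeta}\big(f(x+\zeta u)-f(x-\zeta u)\big)u$ has mean $\nabla\tilde f(x)$ and norm at most $d$.
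\end{fact}

\subsection{Algorithm Development}

Set $\alpha=p^{h/32}/T$ and $\zeta=\alpha r_0\le\alpha$. Run Algorithm~\ref{alg} with the projection planner and two changes. First, the decision in frame $k$ is $x_i^{(t)}=(1-\alpha)x_i^k+\alpha z_0$, which keeps both queries in $\X$. The points $x_i^k$ and the debts are still given by \eqref{eq:debt} and \eqref{eq:play}. Second, the planner uses
\[
c_i^k=\frac1{dh}\sum_{t\text{ in frame }k}\frac d{2\zeta}\Big(f_i^{(t)}(x_i^{(t)}+\zeta u_i^{(t)})-f_i^{(t)}(x_i^{(t)}-\zeta u_i^{(t)})\Big)u_i^{(t)}.
\]

\subsection{Main Results}

\begin{thm}\label{t4}
Under Assumptions~\ref{a1}--\ref{a4}, with $b$ and $h$ as in Theorem~\ref{t1}, the modified algorithm satisfies, in the original units,
\[
\E[\Reg(T)]\le6dGRn\sqrt{hT},\qquad\E[\Vio_e(T)]\le9\Gamma h\,p^{h/32}\quad\text{for all }e\in\mathcal E.
\]
\end{thm}

\begin{rem}
This replaces the $\Oh(T^{3/4})$ violations of \cite[Theorem~2]{yancao} by $\Oh(1)$. Theorem~\ref{t2} also applies to bandit algorithms, so the dependence of the resulting tradeoff on $T$, $p$ and $V$ cannot be improved in the range of that theorem.
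\end{rem}

\subsection{Performance Analysis}

\textbf{Proof of Theorem~\ref{t4}:} The plan now depends on the link failures. However, $\|c_i^k\|\le1$ always holds, and this is the only property of $c^k$ used for \eqref{eq:U} and \eqref{eq:lin}. Both therefore remain valid. By \eqref{eq:lip}, shrinking the decisions adds at most $4\alpha T\le hp^{h/32}$ to each violation, which proves the second claim.

Let $\tilde x_i^*=(1-\alpha)x_i^*+\alpha z_0$. For $t$ in frame $k$, Fact~\ref{f2} and $\|\tilde x_i^*-x_i^*\|\le2\alpha$ give
\[
f_i^{(t)}(x_i^{(t)})-f_i^{(t)}(x_i^*)\le\tilde f_i^{(t)}(x_i^{(t)})-\tilde f_i^{(t)}(\tilde x_i^*)+3\alpha
\le(1-\alpha)\ip{\nabla\tilde f_i^{(t)}(x_i^{(t)})}{x_i^k-x_i^*}+3\alpha.
\]
The point $x_i^k$ is independent of the directions drawn in frame $k$. Taking expectations and using \eqref{eq:lin},
\[
\E[\Reg(T)]\le(1-\alpha)dh\,\E\sum_k\ip{c^k}{x^k-x^*}+3n\alpha T\le3dnh\sqrt K+n\le6dn\sqrt{hT}.
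\]
Here we used $\alpha T=\rho^{1/4}\le1/8$. \hfill$\square$

\section{Conclusions}

Random link failures allow $\Oh(\sqrt T)$ regret together with bounded violations of pairwise constraints. For a fixed graph, we determined up to constants the regret that each sufficiently small violation budget requires. A local first-order version loses only a logarithmic factor in the violations. We leave open whether this factor can be removed, and what the optimal dependence on the graph is.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{l1}}

Call a directed link \emph{bad} in a phase if it loses all $b$ packets in one of the two halves. This has probability at most $2p^b$, and events in different phases are independent. The \emph{count} of an agent is the number of rounds it has completed. Counts of neighbors differ by at most one, because a message of round $r$ is sent only by an agent that has completed round $r-1$.

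Suppose an agent starts a phase of frame $k'$ with count $r$. At least one of the following holds:
\begin{enumerate}
\item[(i)] round $r+1$ is not released, so $r=J(k'-1)$;
\item[(ii)] its count increases in this phase;
\item[(iii)] some neighbor starts the phase with a smaller count;
\item[(iv)] some incoming link is bad in this phase.
\end{enumerate}
Indeed, if (i) and (iii) fail, every neighbor has count $r$ or $r+1$ and sends its message of round $r+1$. If (iv) also fails, all these messages arrive.

The first frame has no lag. Suppose $\ell_i^{k+1}\ge\ell$. Then stage $k+1-\ell$ is incomplete, so the count of $i$ at the end of frame $k$ is below $J(k-\ell)$. Walk backward from that moment, one phase at a time, starting at $i$ and applying the first case that holds. In case (i), stop. In case (iii), move to such a neighbor. In cases (ii) and (iv), stay, and in case (iv) record a bad link. The count of the current agent falls by one in cases (ii) and (iii), and is unchanged in case (iv).

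The walk stops in some frame $k-s$ with $s\ge0$, at the latest in frame~1. Let $\beta$ be the number of steps of type (iv) among its first $2Js$ steps, which cover frames $k-s+1,\dots,k$. Then
\[
J(k-\ell)>J(k-s-1)+2Js-\beta.
\]
Since $\beta\le2Js$, we obtain $s\ge\ell$. The same inequality gives $\beta>J(s+\ell-1)\ge Js$.

There are at most $(2\nu+1)^{2Js}\le(9\nu^2)^{Js}$ descriptions of the first $2Js$ steps. A description with at least $Js$ recorded links requires specified links to be bad in that many distinct phases. Its probability is at most $(2p^b)^{Js}$. By \eqref{eq:h}, $18\nu^2p^b\le p^{b/2}$, and so
\[
\Prob(\ell_i^{k+1}\ge\ell)\le\sum_{s\ge\ell}(18\nu^2p^b)^{Js}\le\sum_{s\ge\ell}\rho^s\le2\rho^\ell.
\]

\subsection*{B. Proof of Lemma~\ref{l2}}

We drop the agent index from $D,\epsilon,w,U,S$, and write $\ell_k=\ell_i^k$ and $a=k-\ell_k$. Put
\[
\phi^k=D^{k+1}-D^k,\qquad\delta_k^2=\sum_{e\ni i}\|y_e^k-y_e^a\|^2.
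\]
As $\|\epsilon^k\|\le2$, we have $\|\phi^k\|^2\le(4+\nu)\|\epsilon^k\|^2\le5\nu\|\epsilon^k\|^2$.

Apply Fact~\ref{f1} to \eqref{eq:play} with $u=y_i^k$:
\[
2\sum_{e\ni i}D_e^a\ip{\nabla_ig_e(y^a)}{\epsilon^k}\le w^k\big(\delta_k^2-\|\epsilon^k\|^2\big).
\]
By \eqref{eq:lip} and Cauchy--Schwarz, replacing $y^a$ by $y^k$ in the gradients changes the left side by at most
\[
2\sqrt2\,\|D^a\|\delta_k\|\epsilon^k\|\le\|D^a\|\big(2\delta_k^2+\|\epsilon^k\|^2\big).
\]
Coordinate $0$ contributes at most $2\|D^a\|\|\epsilon^k\|^2$ to $2\ip{D^a}{\phi^k}$. Inserting the value of $w^k$, we obtain
\begin{align}
2\ip{D^a}{\phi^k}&\le\big(5\nu(3+\ell_k^3)+5\|D^a\|\big)\delta_k^2-5\nu(3+\ell_k^3)\|\epsilon^k\|^2\notag\\
&\le(20\nu+5U)\ell_k^3\delta_k^2-(3+\ell_k^3)\|\phi^k\|^2.\label{eq:b1}
\end{align}
The last step uses that $\delta_k=0$ when $\ell_k=0$.

The part of the debt that the agent has not yet seen satisfies
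\[
2\ip{D^k-D^a}{\phi^k}=2\sum_{r=1}^{\ell_k}\ip{\phi^{k-r}}{\phi^k}\le\sum_{r=1}^{\ell_k}\big(r^{-2}\|\phi^{k-r}\|^2+r^2\|\phi^k\|^2\big).
\]
Since $\sum_{r\ge1}r^{-2}\le2$ and $\sum_{r\le\ell}r^2\le\ell^3$, for every $k'\le K$ we get
\begin{equation}\label{eq:b2}
\sum_{k\le k'}\Big(2\ip{D^k-D^{k-\ell_k}}{\phi^k}+\|\phi^k\|^2\Big)\le\sum_{k\le k'}(3+\ell_k^3)\|\phi^k\|^2.
\end{equation}
Sum \eqref{eq:b1} over $k\le k'$ and add \eqref{eq:b2}. The left side telescopes to $\|D^{k'+1}\|^2$, and the terms in $\|\phi^k\|^2$ on the right cancel. Maximizing over $k'$ gives $U^2\le(20\nu+5U)S$. Hence $U\le5S+\sqrt{20\nu S}$.

\subsection*{C. Proof of Lemma~\ref{l3}}

By Cauchy--Schwarz, $\sum_{e\ni i}\|y_e^k-y_e^{k-\ell}\|^2\le\ell\sum_{r=1}^\ell v_{k-r}$ for $1\le\ell<k$. The right side is deterministic, so Lemma~\ref{l1} gives
\[
\E[S_i]\le\sum_{k=1}^K\sum_{\ell=1}^{k-1}2\rho^\ell\ell^4\sum_{r=1}^\ell v_{k-r}\le2v\sum_{\ell\ge1}\ell^5\rho^\ell\le4\rho v.
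\]
The last step uses $\ell^5\le32^{\ell-1}$ and $\rho\le1/64$. Lemma~\ref{l2} and Jensen's inequality complete the proof.

\subsection*{D. Proof of Lemma~\ref{l4}}

Let $\omega$ be the binary vector that records which transmissions to or from $i$ succeed in the slots of the block before $t$. It has at most $2\nu B$ coordinates, which we order by time, breaking ties in a fixed way. Condition on all randomness except $\xi$ and $\omega$. The two decisions in slot $t$ are then functions $x_i(\xi,\omega)$ and $x_j(\xi,\omega)$. Let $I(\xi,\omega)$ be the closed interval between them, and let $W(\xi,\omega)$ be its length.

For $\omega\ne0$, obtain $\omega^-$ by turning the last success into a failure. Under both patterns, the same packets are sent in the slot of that transmission, and no packet to or from $i$ is delivered in a later slot before $t$. If the deleted packet was addressed to $i$, no other agent can distinguish the patterns, so $x_j$ is unchanged. If it was sent by $i$, agent $i$ cannot distinguish them, so $x_i$ is unchanged. In either case $I(\xi,\omega)$ and $I(\xi,\omega^-)$ intersect.

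Let $\mathcal C(\omega)=\{\omega,\omega^-,\dots,0\}$ be the chain obtained by repeating this operation. Under the pattern $0$, no information on $\xi$ leaves agent $i$, so $x_j(\xi,0)=z$ does not depend on $\xi$. Following the chain gives
\[
|x_i(\xi,\omega)-z|\le\sum_{\omega'\in\mathcal C(\omega)}W(\xi,\omega').
\]
A fixed $\omega'$ belongs to $\mathcal C(\omega)$ exactly when $\omega$ agrees with $\omega'$ up to the last success of $\omega'$; for $\omega'=0$ this is no condition. Given that event, $\omega=\omega'$ if all remaining transmissions fail. Thus $\Prob(\omega'\in\mathcal C(\omega))\le p^{-2\nu B}\Prob(\omega=\omega')$. Since $\xi$ has mean zero and is independent of $\omega$,
\[
|\E[\xi x_i]|=|\E[\xi(x_i-z)]|\le\E|x_i-z|\le p^{-2\nu B}\,\E[W(\xi,\omega)].
\]
Averaging over the conditioning proves the lemma.

\subsection*{E. Proof of Lemma~\ref{l5}}

For each edge, the doublings split stages $2,\dots,K+1$ into $N_e+1$ \emph{epochs} of constant weight, the last possibly empty. Before every stage $Q_e,P_e\le60$. Hence $\hat Q_e\le64$, $\hat P_e\le68$ and $\lambda_e\le64\sigma_e$. Within an epoch, $\hat Q_e$ dominates the running sum of $g_e(y^{k+1})$, and $\hat P_e$ equals the running sum of $\|\Delta_e^k\|^2$. Part (a) follows, since $g_e(y^1)+g_e(y^2)\le8$ and $\Delta^1=0$.

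For (b), we first note that all real $Q,s,s'$ satisfy
\begin{equation}\label{eq:scalar}
2[Q+s]^+s'\ge([Q+s']^+)^2-Q^2-(s'-s)^2.
\end{equation}
If $Q+s\ge0$, the right side is at most $2(Q+s)s'-s^2$. Otherwise $[Q+s']^+\le|s'-s|$, and the right side is nonpositive.

Consider stage $k$. Convexity, $g_e(x^*)\le0$ and \eqref{eq:smooth} give
\[
\ip{\nabla g_e(y^k)}{y^{k+1}-x^*}\ge g_e(y^{k+1})-\|\Delta_e^k\|^2.
\]
Multiply by $\lambda_e$, and use \eqref{eq:scalar} with $s=g_e(y^k)$ and $s'=g_e(y^{k+1})$. By \eqref{eq:lip}, $(s'-s)^2\le2\|\Delta_e^k\|^2$, so
\begin{equation}\label{eq:dual}
\lambda_e\ip{\nabla g_e(y^k)}{y^{k+1}-x^*}\ge\sigma_e\Big(\tfrac12(\hat Q_e^2-Q_e^2)-65\|\Delta_e^k\|^2\Big).
\end{equation}
Applying Fact~\ref{f1} to \eqref{eq:S} and summing over the agents gives
\[
\Big\langle c^{k-1}+\sum_e\lambda_e\nabla g_e(y^k),\,y^{k+1}-x^*\Big\rangle\le100\sum_e\sigma_e\big(A_e^k-A_e^{k+1}-\|\Delta_e^k\|^2\big),
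\]
where $A_e^k=\|x_e^*-y_e^k\|^2\in[0,8]$. Every agent lies on an edge and $\sigma_e\ge\sigma_0$, so $2\sum_i\|\Delta_i^k\|\le n/\sigma_0+\sum_e\sigma_e\|\Delta_e^k\|^2$. Together with \eqref{eq:dual}, these inequalities bound the $k$th term on the right of \eqref{eq:shift} by
\[
\frac n{\sigma_0}+\sum_e\sigma_e\Big(100(A_e^k-A_e^{k+1})-\tfrac12(\hat Q_e^2-Q_e^2)-34\|\Delta_e^k\|^2\Big).
\]

Over a nonempty epoch of weight $\sigma$, the contribution of edge $e$ telescopes to at most $\sigma(800-\frac12\hat Q_e^2-34\hat P_e)$, where $\hat Q_e$ and $\hat P_e$ are taken at the last stage of the epoch. This is at most $800\sigma$. If the epoch ends with a doubling, one of $\hat Q_e,\hat P_e$ exceeds $60$ by \eqref{eq:reset}, and the contribution is at most $-1000\sigma$. The total for edge $e$ is therefore at most
\[
\sigma_0\big(800\cdot2^{N_e}-1000(2^{N_e}-1)\big)=\sigma_0\big(1000-200\cdot2^{N_e}\big).
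\]
Consequently,
\[
\sum_{k=1}^K\ip{c^k}{y^k-x^*}\le\frac{nK}{\sigma_0}+1000\sigma_0|\mathcal E|-200\sigma_0\sum_e2^{N_e}.
\]
Substituting $\sigma_0=\frac1{20}\sqrt{K/\nu}$ and $|\mathcal E|\le n\nu/2$ proves (b).

\end{document}
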